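# The excitability limit of synchronized spiking in FitzHugh–Nagumo networks with heterogeneous delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how deep in the excitable regime FitzHugh–Nagumo neurons can be kept firing by delayed diffusive coupling. In the familiar delay-induced cycle, the spike duration shrinks to zero as the threshold parameter $a$ approaches the equal-area value $\sqrt3$. We prove that the true limit is $a=2$, provided that the number of neurons, the positive coupling strengths and the delays may be chosen freely. For every timescale ratio and every $1<a<2$, some strongly connected network has an exponentially stable periodic spiking state. For $a\ge2$, all solutions of all such networks come to rest. In addition, we show that periodic spiking with period at most $\sqrt{2-a}$ requires a total number of spikes per period that grows faster than any power of $1/(2-a)$.

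## 1. Introduction

Delayed coupling can make excitable elements oscillate although each of them is quiescent on its own. For FitzHugh–Nagumo neurons this has been studied in pairs [Burić & Todorović, 2003; Dahlem et al., 2009; Schöll et al., 2009] and in rings [Masoliver et al., 2017]. Once an oscillation is given, its stability can be examined for general topologies [Lehnert et al., 2011; Barioni et al., 2026] and for long delays [Sieber et al., 2013]. These methods leave open how weakly excitable the neurons may be before no choice of couplings and delays can sustain an oscillation.

Panchuk et al. [2013] analyzed two neurons with heterogeneous mutual and self-feedback delays at $a=1.3$. In an appendix they extended their approximation of the firing time to larger values of $a$:

$$
T_f=(a^2-1)\ln\frac{3a+\sqrt{12-3a^2}}{4a}-\frac a4\Big(a+\sqrt{12-3a^2}\Big)+\frac32 .\tag{1}
$$

This expression suggests two possible limits. It vanishes at $a=\sqrt3$, where the rest state satisfies the equal-area rule, and it ceases to be real beyond $a=2$. The first value is the natural guess. It also bounds the range in which travelling pulses are constructed on cables and lattices [Carpenter, 1977; Hupkes & Sandstede, 2013], and we know of no sustained activity reported beyond it in this model.

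We show that the second value is the correct one for larger networks, whose study Panchuk et al. propose in their conclusion. Their regular spiking cycle cannot be continued past $\sqrt3$ in any network. It can, however, be replaced by a sparse spike pattern which contains a shifted copy of every configuration of a given number of instants. Superposing delayed copies of such a pattern rebuilds it.

Several ingredients have precedents. Restoration of signals by majority goes back to von Neumann [1956]. Irreversible dynamics is known to evade the equilibrium rule for phase coexistence [Toom, 1980; Bennett & Grinstein, 1985]. Small sets containing translates of all $k$-point sets appear in [Alon et al., 2009], and control forces that vanish on the target orbit are due to Pyragas [1992]. The proof of extinction for $a\ge2$ is a standard passivity argument, cf. [Steur & Nijmeijer, 2011]. Our main contribution is the construction showing that this bound is sharp.

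Section 2 states the model and the results, and Sec. 3 proves the obstructions. Section 4 constructs a self-reproducing pattern for idealized neurons. It is stabilized in Sec. 5 and transferred to the delay equations in Sec. 6. Section 7 lists what remains open.

## 2. Model

A network consists of finitely many neurons and finitely many links. Link $l$ leads from neuron $j(l)$ to neuron $i(l)$ and has strength $C_l>0$ and delay $\tau_l>0$. Self-feedback and parallel links are allowed. With $f(x)=x-x^3/3$, the dynamics is

$$
\varepsilon\dot x_i=f(x_i)-y_i+\sum_{l:\,i(l)=i}C_l\big[x_{j(l)}(t-\tau_l)-x_i(t)\big],\qquad \dot y_i=x_i+a .\tag{2}
$$

The system of Panchuk et al. has two neurons and four links. By symmetry it suffices to treat $a>1$. The fixed point is $x_i=-a$, $y_i=y_*=a^3/3-a$, and $y_*>0$ exactly when $a>\sqrt3$. A *spike* is a maximal time interval on which some given $x_i$ is positive.

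**Theorem 1.** *Let $\varepsilon>0$ be arbitrary.*

*(a) If $a\ge2$, every solution of every strongly connected network converges to the fixed point.*

*(b) If $1<a<2$ and $T_0>0$, some strongly connected network has an orbitally exponentially stable periodic solution which contains spikes and has period less than $T_0$.*

The second theorem restricts the form of periodic activity beyond the equal-area value.

**Theorem 2.** *Let $\varepsilon>0$ and $\sqrt3<a<2$. Consider a $T$-periodic solution with spikes, in any network.*

*(a) If all $y_i$ remain positive, then for every lag $s$ there are $i$ and $t$ with $x_i(t)>-\sqrt3$ and $x_i(t+s)>-\sqrt3$.*

*(b) If all $y_i$ remain at least $\frac23-\frac1{4k^2}$ for an integer $k\ge1$, then for any lags $s_1,\dots,s_k$ there are $i$ and $t$ with $x_i(t+s_j)>0$ for all $j$.*

*(c) If $\theta=2-a\le1/20$ and $T\le\sqrt\theta$, the network fires at least $k^{-1}\theta^{-(k-1)/2}$ spikes per period, where $k=\lfloor(20\theta)^{-1/2}\rfloor$.*

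Take $s=T/2$ in (a). This excludes solutions with positive inhibitors in which each neuron leaves the region $x\le-\sqrt3$ only once per period, and for less than half a period. The cycle underlying Eq. (1) would be of this kind for $a>\sqrt3$. Part (c) applies to the solutions of Theorem 1(b) when $a$ is close to 2 and $T_0$ is small.

We will use the deviations $u=x+a$ and $v=y-y_*$, together with

$$
g(u)=f(u-a)-f(-a)=u\Big[1-\frac{a^2}4-\frac13\Big(u-\frac{3a}2\Big)^2\Big],\qquad g'\le1 .\tag{3}
$$

## 3. Obstructions to sustained spiking

*Proof of Theorem 1(a).* By strong connectivity there are weights $\pi_i>0$ with $\sum_{j(l)=j}\pi_{i(l)}C_l=\pi_j\sum_{i(l)=j}C_l$ for every $j$. The functional

$$
\mathcal V=\sum_i\pi_i(\varepsilon u_i^2+v_i^2)+\sum_l\pi_{i(l)}C_l\int_{t-\tau_l}^t u_{j(l)}^2
$$

satisfies

$$
\dot{\mathcal V}=2\sum_i\pi_iu_ig(u_i)-\sum_l\pi_{i(l)}C_l\big[u_{j(l)}(t-\tau_l)-u_{i(l)}(t)\big]^2 .
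$$

For $a\ge2$ this is nonpositive by Eq. (3), so solutions are bounded. On a bounded complete solution with $\dot{\mathcal V}=0$, each $u_i$ takes values in the finite zero set of $ug(u)$ and is therefore constant. Boundedness of $v_i$ forces $u_i=0$, and then $v_i=0$. LaSalle's principle gives the claim. ∎

*Proof of Theorem 2.* Suppose that $(i,t)$ maximizes $\sum_jx_i(t+s_j)$ over all neurons and times. Add the first equation of (2) at the times $t+s_j$. The derivatives sum to zero, and each link makes a nonpositive total contribution. Hence

$$
\sum_jf\big(x_i(t+s_j)\big)\ \ge\ \sum_jy_i(t+s_j).\tag{4}
$$

(a) Let $U>0$ be the maximum of all activators. Equation (4) gives $f(U)>0$, so $U<\sqrt3$. The function $M(s)=\max_{i,t}[x_i(t)+x_i(t+s)]$ is continuous and positive at $s=0$. Since $f$ is odd, Eq. (4) shows that it never vanishes. Thus $M(s)>0$, and both summands at a maximizer exceed $-\sqrt3$.

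(b) Now let $M(s_1,\dots,s_k)=\max_{i,t}\sum_j[x_i(t+s_j)+2]_+$. At a maximizer put $w_j=[x_i(t+s_j)+2]_+$. The same point maximizes the linear sum over the indices with $w_j>0$, so Eq. (4) applies to these indices. From $f(x)=\frac23-\frac13(x+2)(x-1)^2$ we obtain

$$
\sum_jw_j(w_j-3)^2\le\frac3{4k}.
$$

The entries $w_j\le3/2$ therefore sum to at most $1/3$. The other entries, say $n$ in number, satisfy $\sum(w_j-3)^2\le1/(2k)$, and hence $\sum|w_j-3|\le1/\sqrt2$. It follows that $|M-3n|<3/2$, so $M$ never equals $3k-3/2$.

For zero lags we have $n=k$. By continuity of $M$, we have $n=k$ for all lags. Then every $w_j$ exceeds 2, as claimed.

(c) Denote time averages by bars, and let $-V<-a$ be the minimum of all activators. Equations (2) give $\bar u_i=0$ and $\bar y_i=\overline{f(x_i)}$. They also show that $y_i$ varies by at most $T\min(U+a,V-a)$. For $x\ne X$,

$$
\frac{f(x)-f(X)}{X-x}=\frac{x^2+xX+X^2}3-1\ge\frac{X^2}4-1 .
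$$

For the neuron attaining $U$, Eq. (4) now yields

$$
T(U+a)\ge\bar y_i-f(U)\ge(U+a)(U^2/4-1).
$$

The same argument at the minimum gives $T\ge V^2/4-1$. Thus $U,V\le2+T$.

In particular $u_i\le3a$, so $\bar y_i-y_*=\overline{u_i^2(a-u_i/3)}\ge0$. Since $y_*\ge\frac23-3\theta$, we find

$$
y_i\ge\tfrac23-3\theta-T(\theta+T)\ge\tfrac23-5\theta ,
$$

and part (b) applies. Moreover, $\bar x_i=-a$ and $x_i\ge-2-T$ show that each neuron spikes for at most a fraction $(\theta+T)/2\le\sqrt\theta$ of the time.

Let the number $S$ of spikes per period be finite, and choose $k$ lags independently and uniformly modulo $T$. Take $i,t$ from (b), and decrease $t$ until one of the points $t+s_j$ reaches the onset of a spike. The other points then lie in closures of spikes of the same neuron. For a given onset and a given $j$, this event has probability at most $\theta^{(k-1)/2}$. Hence $1\le Sk\,\theta^{(k-1)/2}$. ∎

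## 4. Self-reproducing spike patterns

From now on we fix $1<a<2$ and prove Theorem 1(b).

Let $\mathbb T=\mathbb R/\mathbb Z$, let $\langle\cdot\rangle$ be the mean over $\mathbb T$, and put $\Pi\psi=\psi-\langle\psi\rangle$. We write $H$ for the real $L^2$ functions of mean zero, $\mathcal P$ for the trigonometric polynomials in $H$, and $\mathcal P_N$ for those of degree at most $N$. Further, $e_k(s)=e^{2\pi\mathrm iks}$, and $F_N$ is the Fejér kernel of degree $N$.

Consider a neuron with total coupling strength 2 and weighted mean input $z\in H$. If we omit the time derivative and take the inhibitor to be constant, its waveform $u\in H$ solves

$$
\Pi h(u)=z,\qquad h(u)=u-\tfrac12g(u).\tag{5}
$$

This idealization will be justified in Sec. 6. Since $h'\ge1/2$, there is a unique solution $u=\Gamma z=h^{-1}(z+c)$, with $c$ fixed by $\langle u\rangle=0$. The map $\Gamma$ commutes with shifts, is Lipschitz on $H$ with constant 2, and at most doubles the range $\sup z-\inf z$. It is smooth on continuous functions. Its derivative $D\Gamma(z)=(\Pi h'(\Gamma z))^{-1}$ acts on $H$ with norm at most 2.

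### 4.1. Thresholding

For a bounded function $\psi$ and $\alpha=a+\langle\psi\rangle$, a direct calculation gives

$$
\Pi h(\Pi\psi)=\Pi[\psi\,r_\alpha(\psi)],\qquad r_\alpha(\psi)=\frac12+\frac{\alpha^2}8+\frac16\Big(\psi-\frac{3\alpha}2\Big)^2 .\tag{6}
$$

Because $a<2$, we can fix $b\in(a,3a/2)$ with $r_a(b)<1$. Put

$$
B=3a-b,\qquad \vartheta_0=b/B\in(1/2,1).
$$

Define increasing maps $G_\alpha$ of $[0,\infty)$ by requiring that $G=G_\alpha(\psi)$ solve $G\,r_\alpha(G)=r_\alpha(b)\,\psi$. For $\alpha\geq a$ their fixed points are $0$, $b$ and $3\alpha-b$. Points of $(b,3\alpha-b)$ move up, and all other non-fixed points move down. Also $G_a'(B)<1$.

Hence there are a compact neighborhood $W\subset(b,3b)$ of $B$, which we take to be an interval, and $\rho\in(0,1/2)$ such that

$$
\alpha<b,\quad r_\alpha(b)<1,\quad 3\alpha-b\in W,\quad G_\alpha'<1\text{ on }W\qquad\text{for all }\alpha\in[a,a+3B\rho].\tag{7}
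$$

**Lemma 1.** *Let $\phi:\mathbb T\to[0,1]$ be measurable with $\langle\phi\rangle\le\rho$. Let $\vartheta\in[\vartheta_0,1)$, and suppose that $\{\phi=\vartheta\}$ is a null set. Then there is $\gamma\in(0,1)$ such that every closed convex $\Gamma$-invariant subset of $H$ containing $0$ and $\Gamma(\gamma B\Pi\phi)$ also contains $B\Pi1_{\{\phi>\vartheta\}}$.*

*Proof.* Start from $\psi_0=b\phi/\vartheta\le B$. Under any composition of the maps in (7), values at most $b$ do not increase, and the other values stay below $3b$. The image of $\psi_0$ is thus at most $3\psi_0$. By the intermediate value theorem we can successively choose $\alpha_n\in[a,a+3B\rho]$ with

$$
\psi_{n+1}=G_{\alpha_n}(\psi_n),\qquad \alpha_n=a+\langle\psi_{n+1}\rangle .
$$

Equation (6) gives $\Pi\psi_{n+1}=\Gamma\big(r_{\alpha_n}(b)\,\Pi\psi_n\big)$. Take $\gamma=r_{\alpha_0}(b)\vartheta_0/\vartheta$. Since $0<r_{\alpha_n}(b)<1$, the given set contains $\Pi\psi_n$ for all $n\ge1$.

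On compact sets away from the fixed points, the maps $G_\alpha$ move points by uniformly positive amounts. Therefore $\psi_n\to0$ where $\psi_0<b$. Where $\psi_0>b$, the values enter the invariant interval $W$, approach one another by contraction, and have lower limit at least $B$. A subsequence thus converges in $L^2$ to $B'1_{\{\phi>\vartheta\}}$ with $B'\ge B$. Convexity completes the proof. ∎

### 4.2. The pattern

Fix an integer $n_0$ with $1-1/n_0>\vartheta_0$ and a closed arc $I_0$ of length $\rho/2$. Choose an open dense set $O\supset I_0$ with $|O\setminus I_0|<|\hat1_{I_0}(1)|$. In particular $|O|<\rho$.

Finitely many translates of $O$ always intersect, so $O$ contains a translate of every $n_0$-point set. By compactness of $\mathbb T^{n_0}$, so does some compact set $E_0$ with $I_0\subset E_0\subset O$. Take a continuous cutoff equal to 1 on $E_0$ and to 0 outside $O$. A Fejér mean of it is a nonconstant trigonometric polynomial $\phi^*$ with

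$$
0\le\phi^*\le1,\qquad\langle\phi^*\rangle<\rho,\qquad E_0\subset E:=\{\phi^*>\vartheta_0\}\subset O .
$$

The choice of $O$ ensures $\hat1_E(1)\ne0$. Our pattern is

$$
z^*=\gamma B\Pi\phi^*,\tag{8}
$$

with $\gamma<1$ supplied by Lemma 1 for $\phi^*$ and $\vartheta_0$. A neuron driven by $z^*$ spikes, because in the notation of that proof its activator is $\psi_1-\alpha_0>b-\alpha_0>0$ on $E$.

We now build finite feed-forward circuits driven by an input $z$. The first neuron has waveform $u_1(z)=\Gamma z$. A *signal* is a map

$$
w(z)=\sum_jQ_j*u_j(z),
$$

where the $u_j$ are neurons already built and the $Q_j$ are real trigonometric polynomials. Its *cost* is $\sum_j(\langle Q_j\rangle-\min Q_j)$, and its *value* is $w(z^*)$. Any signal $w$ of cost at most 1 may drive a new neuron $\Gamma w(z)$.

Constant kernels annihilate $H$. A signal of cost at most 1 can therefore be written with nonnegative kernels of total mass 1, so it uses only positive couplings. Circuits can be merged by identifying their first neurons. Thus signals form a vector space, on which cost is subadditive and positively homogeneous.

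Let $\mathcal R$ be the closure in $H$ of the values of all signals of cost at most 1. It is convex and shift invariant, and it contains 0. Convolution with Fejér kernels shows that $\Gamma z^*\in\mathcal R$ and $\Gamma\mathcal R\subset\mathcal R$.

**Lemma 2.** *$\mathcal R$ contains $B\Pi\phi$ for every measurable $\phi:\mathbb T\to[0,1]$ with $\langle\phi\rangle<\rho$.*

*Proof.* Call $\phi:\mathbb T\to[0,1]$ *available* if $B\Pi\phi\in\mathcal R$, and call a set available if its indicator is. Availability is preserved by shifts, averages and $L^2$ limits, and by thresholding as in Lemma 1. By Eq. (8), the set $E$ is available.

*Short arcs.* Convolving $1_E$ with a shift of $1+\cos2\pi s$ gives an available nonconstant sinusoid $\zeta$ of mean $|E|$ and arbitrary phase. Any open arc $I\subset I_0$ is a superlevel set of such a $\zeta$. It is then also a superlevel set of $\vartheta_01_E+(1-\vartheta_0)\zeta$, at a level above $\vartheta_0$. Hence all sufficiently short arcs are available.

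*Few slots.* Divide $\mathbb T$ into $L$ equal slots. The open sets $(E+\sigma)^{n_0}$ cover $\mathbb T^{n_0}$. By the Lebesgue number lemma, for large $L$ any union $A$ of $n\le n_0$ slots lies in some $E+\sigma$. The function

$$
\vartheta_01_{E+\sigma}+\frac{1-\vartheta_0}n1_A
$$

is an average of available functions. Thresholding shows that $A$ is available.

*Many slots.* Let $A$ consist of $n$ slots with $n_0<n\le\rho L$, and assume that all smaller unions are available. Averaging over the $n$ ways of deleting one slot gives $(1-1/n)1_A$. Since $1-1/n>\vartheta_0$, thresholding restores $A$.

The convex hull of the indicators obtained consists of all slot-wise constant functions with values in $[0,1]$ and mean at most $\lfloor\rho L\rfloor/L$. Letting $L\to\infty$ proves the lemma. ∎

**Lemma 3.** *Every element of $\mathcal P$ is the value of a signal. For any $\eta>0$, every element of $\mathcal P\cap\mathcal R$ is the value of a signal of cost less than $1+\eta$.*

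*Proof.* For each $k\ne0$, Lemma 2 applied to a short arc shows that some signal has a value with nonzero $k$th Fourier coefficient. Filtering gives the first assertion. On each fixed $\mathcal P_N$, the cost can then be bounded by a constant times the norm.

For $p\in\mathcal P\cap\mathcal R$, write

$$
p=F_N*w+F_N*(p-w)+(p-F_N*p),
$$

where $w$ is the value of a signal of cost at most 1. The first term has cost at most 1. The last has degree at most that of $p$, so its cost is small for large $N$. With $N$ fixed, the middle term has small cost when $w$ is close to $p$. ∎

Since $\gamma<1$ in Eq. (8), Lemmas 2 and 3 yield a signal $\Psi_0$ of cost less than 1 with

$$
\Psi_0(z^*)=z^* .
$$

Fix $N$ at least as large as the degrees of the kernels in $\Psi_0$, so that $\Psi_0$ maps into $\mathcal P_N$.

## 5. Noninvasive stabilization

The fixed point $z^*$ of $\Psi_0$ may be unstable. We correct it by *silent* signals, meaning signals with value zero. Derivatives of signals are always taken at $z^*$. The next two lemmas show that silent signals detect every perturbation other than a time shift, and that they can be amplified without bound.

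**Lemma 4.** *If $\xi\in\mathcal P_N$ and $D\nu\,\xi=0$ for all silent signals $\nu$, then $\xi$ is a multiple of $z^{*\prime}$.*

*Proof.* By assumption, $Dw\,\xi$ depends only on the value of the signal $w$. By Lemma 3, the rule $w(z^*)\mapsto Dw\,\xi$ defines a linear operator $\mathcal D$ on $\mathcal P$. It commutes with convolutions, so $\mathcal De_k=d_ke_k$ with $d_{-k}=\bar d_k$.

For $p\in\mathcal P$ and small $c$, the function $cp$ is the value of a signal of cost at most 1. Feed this signal to a new neuron. For every trigonometric polynomial $Q$, the chain rule gives

$$
\mathcal D\big(Q*\Gamma(cp)\big)=Q*\big[D\Gamma(cp)\,c\,\mathcal Dp\big] .
$$

Since $h''(0)=-a\ne0$, the quadratic Taylor term of $\Gamma z$ is a nonzero multiple of $\Pi z^2$. Comparing the terms in $c^2$ yields $\mathcal D\Pi p^2=2\Pi(p\,\mathcal Dp)$. By polarization, $d_{k+l}=d_k+d_l$ whenever $k$, $l$ and $k+l$ are nonzero.

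Thus $d_k=kd_1$ for $k>0$, and $d_1=d_2+d_{-1}$ shows that $d_1$ is imaginary. So $\mathcal D=\beta\,d/ds$ with $\beta$ real. Applying this to the signals $Q*\Gamma z$ gives $D\Gamma(z^*)(\xi-\beta z^{*\prime})=0$, and $D\Gamma(z^*)$ is injective. ∎

**Lemma 5.** *Let $\nu$ be silent, let $k,l\ne0$ and $c\in\mathbb C$, and let $\ell(\xi)$ be the $k$th Fourier coefficient of $D\nu\,\xi$. Then $\xi\mapsto\mathrm{Re}[c\,\ell(\xi)e_l]$ is the derivative of a silent signal with kernels of degree at most $|l|$ and arbitrarily small cost.*

*Proof.* We use a pulse balanced at threshold as an amplifier. Let $I$ be a short arc centered at 0. Since $a>1$, we have $r_a(0)>1$. Together with (7), this gives $p\in(0,b)$ with $r_\alpha(p)=1$ for $\alpha=a+p|I|$. By Eq. (6), $w_I=p\,\Pi1_I$ is a fixed point of $\Gamma$.

The function $h'(w_I)$ equals $h_I=1+p\,r_\alpha'(p)<1$ on $I$, and equals $r_\alpha(0)>1$ elsewhere. Put $A=(\Pi h'(w_I))^{-1}$. By the spectral theorem, $(h_IA)^n$ converges strongly to the orthogonal projection $P_I$ onto the mean-zero functions supported in $I$. Taylor expansion shows that the $l$th Fourier coefficient of $P_Ie_k$ is

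$$
\int_Ie_{k-l}-\frac1{|I|}\int_Ie_k\int_Ie_{-l}=\frac{\pi^2}3kl\,|I|^3\,(1+o(1))\qquad(|I|\to0).
$$

Fix $I$ so short that this is nonzero and $|I|<\rho$. The $l$th coefficient of $A^ne_k$ then tends to infinity in modulus.

By Lemmas 2 and 3, $F_M*w_I$ is the value of a signal $w$ of cost less than $\vartheta_0$, because $p/B<\vartheta_0$. Let $\mathcal C$ be the $n$-fold iterate of $z\mapsto F_M*\Gamma z$, realized by a chain of $n$ neurons. For fixed $n$ and $M\to\infty$, the waveforms in the chain driven by $F_M*w_I$ stay uniformly bounded and converge to $w_I$ in $L^2$. Hence $D\mathcal C(F_M*w_I)\to A^n$ strongly. Choosing first $n$ and then $M$, we can make the $l$th coefficient $R$ of $D\mathcal C(F_M*w_I)e_k$ arbitrarily large.

Define real silent signals by $\nu_1+\mathrm i\nu_2=\eta\,e_k*\nu$. Here $\eta>0$ is fixed, independently of $n$ and $M$, so that both have cost at most $1-\vartheta_0$. The differences $\Delta_j=\mathcal C(w+\nu_j)-\mathcal C(w)$ are silent signals. So is

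$$
\mathrm{Re}\Big[\frac c{\eta R}\,e_l*(\Delta_1+\mathrm i\Delta_2)\Big].
$$

It has the required derivative, and its cost is at most $4|c|/(\eta|R|)$. ∎

**Proposition 6.** *There is a signal $\Psi$ of cost less than 1, with kernels of degree at most $N$, such that $\Psi(z^*)=z^*$ and $D\Psi$ acts on $\mathcal P_N$ as the orthogonal projection $P$ onto $\mathbb Rz^{*\prime}$.*

*Proof.* By shift equivariance, $P-D\Psi_0$ annihilates $z^{*\prime}$. By Lemma 4, every linear functional on $\mathcal P_N$ that annihilates $z^{*\prime}$ is a combination of real and imaginary parts of functionals $\ell$ as in Lemma 5. Hence $P-D\Psi_0$ is a finite sum of maps $\mathrm{Re}[c\,\ell(\cdot)e_l]$ with $0<|l|\le N$. Add the corresponding silent signals to $\Psi_0$, with costs so small that the total remains below 1. ∎

## 6. Realization by delayed self-feedback

Number the neurons of the circuit $1,\dots,n$ in order of construction. For $i\ge2$, write their inputs with nonnegative kernels $J_{ij}$, $1\le j<i$, of total mass 1.

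We close the loop through one more neuron, numbered 0. For large $L$, deconvolving the kernels of $\Psi$ by $F_L$ keeps the cost below 1. Thus

$$
\Psi=F_L*\sum_{j=1}^nJ_{0j}*u_j
$$

with strictly positive trigonometric polynomials $J_{0j}$ of total mass 1. Put $J_{10}=F_L$, and let all other kernels vanish. The resulting graph is strongly connected. Let $u_i^*=u_i(z^*)$ for $i\ge1$, and $u_0^*=\sum_jJ_{0j}*u_j^*$, so that $F_L*u_0^*=z^*$.

Let $\delta>0$ be small. In the time $s=t/\delta$ we consider Eqs. (2) with distributed delays:

$$
\begin{aligned}
\frac\varepsilon\delta u_i'&=g(u_i)-v_i+\kappa_i[z_i-u_i]+K_i[u_i(s-\tau_i)-u_i],\qquad v_i'=\delta u_i,\\
z_i(s)&=\sum_j\int_0^1J_{ij}(\sigma)u_j(s-\sigma)\,d\sigma .
\end{aligned}\tag{9}
$$

The parameters are

$$
\kappa_0=\delta^{-1},\quad K_0=\delta^{-6},\qquad \kappa_i=2,\quad K_i=\delta^{-3}\quad(i\ge1),\qquad \tau_i=1-\frac\varepsilon{\delta K_i}.
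$$

The self-feedback arrives slightly less than one period late and thereby cancels the time derivative. Neuron 0 follows its input much more slowly than the others do.

Put $h_i(u)=u-g(u)/\kappa_i$, so that $h_i'\ge1/2$, and define

$$
m_i(\Lambda)=\frac1{\kappa_i}\Big[\frac{\varepsilon\Lambda}\delta+\frac\delta\Lambda+K_i\big(1-e^{-\Lambda\tau_i}\big)\Big].
$$

Each of the three terms has nonnegative real part when $\mathrm{Re}\,\Lambda\ge0$. For $\Lambda=\lambda+2\pi\mathrm ik$ we have $e^{-\Lambda\tau_i}=\exp[-\lambda+\varepsilon\Lambda/(\delta K_i)]$. For fixed $k$ and small $\lambda$ this gives

$$
\kappa_im_i(\lambda+2\pi\mathrm ik)=\frac\delta{\lambda+2\pi\mathrm ik}+K_i\lambda\,\big(1+O(\lambda)\big)+O(\delta).\tag{10}
$$

### 6.1. Existence

**Lemma 7.** *For small $\delta$, and after a shift of $J_{10}$ that tends to zero with $\delta$, Eqs. (9) have a 1-periodic solution. As $\delta\to0$, its activators $u_i$ are bounded in $H^1$ and converge uniformly to $u_i^*$.*

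*Proof.* Eliminate $v_i$. The 1-periodic solutions correspond to functions $u_i\in H\cap H^1$ with

$$
\mathcal M_iu_i+\Pi h_i(u_i)=z_i,\tag{11}
$$

where $\mathcal M_i$ is the Fourier multiplier with symbol $m_i(2\pi\mathrm ik)$. The mean of $v_i$ is recovered as $\langle g(u_i)\rangle$.

The left side of Eq. (11) is a strongly monotone map from $H\cap H^1$ to $H$, with constant $1/2$. Its derivative is injective and is a compact perturbation of a multiple of $d/ds$, so its range is open. If $z_i$ is bounded in $L^2$, pairing with $u_i$ bounds $u_i$ in $L^4$. For fixed $\delta$, the equation then successively bounds $u_i'$ in $L^1$, $u_i$ in $L^\infty$, and $u_i'$ in $L^2$. So the range is also closed.

Equation (11) therefore defines a map $u_i=\Gamma_i^\delta z_i$ on $H$, with Lipschitz constant 2. It commutes with shifts, whence $\|u_i'\|\le2\|z_i'\|$.

By Eq. (10), $m_i(2\pi\mathrm ik)\to0$ for each $k\ne0$. Suppose $z_i\to z$ in $H^1$ as $\delta\to0$. By compactness and passage to the limit in each Fourier coefficient, $\Gamma_i^\delta z_i$ converges uniformly to $\Gamma z$ for $i\ge1$, and to $z$ for $i=0$. Hence the map $\Psi^\delta:\mathcal P_L\to\mathcal P_L$ obtained by following the input of neuron 1 once around the loop converges locally uniformly to $\Psi$.

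By Proposition 6, $(z^*,0)$ is a nondegenerate zero of

$$
(z,\sigma)\mapsto\big(\Psi(z)(\cdot-\sigma)-z,\ \langle(z-z^*)z^{*\prime}\rangle\big).
$$

By Brouwer degree, the corresponding map with $\Psi^\delta$ has a zero tending to $(z^*,0)$. Shift $J_{10}$ by its component $\sigma$. ∎

### 6.2. Stability

We use the Floquet theory of delay equations [Hale & Verduyn Lunel, 1993, Chap. 8]. The monodromy operator is compact. Its nonzero eigenvalues $e^\lambda$ correspond to solutions $e^{\lambda s}(\xi,\eta)$ of the variational equation with 1-periodic $\xi,\eta$. A Jordan chain above the trivial solution $(u',v')$ gives a solution $s(u',v')+(\xi,\eta)$.

**Lemma 8.** *For small $\delta$, the trivial multiplier of the solution in Lemma 7 is algebraically simple, and all other multipliers lie in the open unit disk.*

*Proof.* Suppose this fails along a sequence $\delta\to0$. We pass to subsequences without comment. There is then a Jordan chain, or a Floquet solution not proportional to $(u',v')$ with $\mathrm{Re}\,\lambda\ge0$ and $|\mathrm{Im}\,\lambda|\le\pi$.

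After elimination of $\eta$, Floquet solutions satisfy the case $\alpha=0$ of

$$
m_i(\lambda+2\pi\mathrm ik)\,\hat\xi_i(k)+\widehat{h_i'(u_i)\xi_i}(k)-\hat\zeta_i(k)=\alpha\,\hat q_i(k),\tag{12}
$$

where

$$
\zeta_i(s)=\sum_j\int_0^1J_{ij}(\sigma)e^{-\lambda\sigma}\xi_j(s-\sigma)\,d\sigma .
$$

The inhomogeneity $\alpha q$ will be specified in Step 2. For $\lambda=k=0$, Eq. (12) is replaced by $\hat\xi_i(0)=0$. We abbreviate the left side by $\mathcal L(\lambda)\xi$. Pairing with $\xi_i$ and taking real parts gives

$$
\|\xi_i\|\le2\|\zeta_i+\alpha q_i\|.\tag{13}
$$

Applied in the order $1,2,\dots,n,0$, this bounds all $\xi_i$ by a constant times $\|\zeta_1\|+\|\alpha q\|$. Integration by parts shows that the kernels defining $\zeta_i$ have Fourier coefficients $O(1/|k|)$, uniformly in $\lambda$. Bounded $\xi$ therefore give precompact $\zeta$ in $L^2$. Stars will denote weak limits of the $\xi_i$ and strong limits of the $\zeta_i$.

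*Step 1: the exponent is small.* Let $\lambda\ne0$, and normalize the Floquet solution by $\|\zeta_1\|=1$. Precompactness of $\zeta_1$ forces $\xi_0^*\ne0$. By Eq. (12), $m_0(\Lambda)$ is bounded for some fixed $k$, where $\Lambda=\lambda+2\pi\mathrm ik$.

Since $\mathrm{Re}\,m_0\ge\delta^{-5}\mathrm{Re}(1-e^{-\Lambda\tau_0})$ and $|e^{-\Lambda\tau_0}|\le1$, we get $e^{-\Lambda\tau_0}\to1$ and thus $\lambda\to0$. If $|\lambda|\ge2\delta^{7/2}$, Eq. (10) would give $|m_0|\ge\frac12\delta^{-5}|\lambda|\to\infty$. In all cases, therefore,

$$
|\lambda|\le2\delta^{7/2}.\tag{14}
$$

*Step 2: removal of the time shift.* Put $q=\delta^5\lambda^{-1}\mathcal L(\lambda)u'$, understood as $\delta^5\mathcal L'(0)u'$ when $\lambda=0$. Since $\mathcal L(0)u'=0$, this is a difference quotient. Its mean vanishes, because $\langle u_i'\rangle=\langle h_i'(u_i)u_i'\rangle=0$.

For $\mathrm{Re}\,\Lambda\ge0$ and $|\Lambda|\ge\pi$ we have, uniformly,

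$$
\delta^5m_i'(\Lambda)=O(\delta^2)\quad(i\ge1),\qquad \delta^5m_0'(\Lambda)=\tau_0e^{-\Lambda\tau_0}+O(\delta^5).
$$

The kernels contribute $O(\delta^5)$ to $q$. Hence $q_i\to0$ in $L^2$ for $i\ge1$, while $q_0$ is bounded and converges weakly to $u_0^{*\prime}$.

Fix $k_0\ne0$ with $\hat z^*(k_0)\ne0$, so that also $\hat u_0^*(k_0)\ne0$. Subtract a multiple of $u'$ from $\xi$ to achieve

$$
\hat\xi_0(k_0)=0 .\tag{15}
$$

Both for a Floquet solution and for a Jordan chain, this gives a nonzero pair $(\xi,\alpha)$ solving Eq. (12). By Eq. (13) we may normalize it by $\|\zeta_1\|+|\alpha|=1$. Let $\alpha\to\alpha^*$.

*Step 3: the limit.* For $i\ge1$, Eqs. (10) and (14) show that $m_i(\lambda+2\pi\mathrm ik)\to0$ when $k\ne0$. They also show that $|m_i(\lambda)|\to\infty$ when $\lambda\ne0$. So $\xi_i^*$ has mean zero and solves

$$
\Pi\big[h'(u_i^*)\xi_i^*\big]=\Pi\zeta_i^* .
$$

This is the linearization of the idealized circuit. With $\omega=\Pi\zeta_1^*=F_L*\Pi\xi_0^*$, it follows that $F_L*\zeta_0^*=D\Psi\,\omega$, and that $\zeta_0^*=0$ if $\omega=0$.

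Let $\mu=\lim\delta^{-5}\lambda\in\mathbb C\cup\{\infty\}$. By Eq. (10), $m_0(\lambda+2\pi\mathrm ik)\to\mu$ for each $k\ne0$. If $\mu=\infty$, then $\Pi\xi_0^*=0$ and $\omega=0$. If $\mu$ is finite, convolving the limit of Eq. (12) for $i=0$ with $F_L$ yields

$$
(1+\mu)\,\omega=D\Psi\,\omega+\alpha^*z^{*\prime},\qquad\mathrm{Re}\,\mu\ge0 .
$$

The right side has degree at most $N$, hence so does $\omega$. By Proposition 6, $\omega$ is a multiple of $z^{*\prime}$, and Eq. (15) again gives $\omega=0$.

In either case $\zeta_0^*=0$. Equation (12) for $i=0$ and $k=k_0$ now forces $\alpha^*=0$. Finally, Eq. (13) gives $\|\zeta_1\|\le\|\xi_0\|\to0$, which contradicts the normalization. ∎

*Proof of Theorem 1(b).* Fix $\delta<T_0$ so small that Lemmas 7 and 8 hold and that neuron 1 spikes. The last condition can be met because $u_1\to\Gamma z^*$ uniformly.

Replace the integrals in Eqs. (9) by Riemann sums with nodes $p/M$, $1\le p\le M$. For $M$ larger than all kernel degrees, the masses of the kernels are unchanged. In the original time we obtain a strongly connected network of the form (2). Its mutual links have delays $\delta p/M$ and strengths $\kappa_iJ_{ij}(p/M)/M$, with links of strength zero omitted. Neuron $i$ has self-feedback with gain $K_i$ and delay $\delta-\varepsilon/K_i$.

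By Appendix A, for large $M$ this network has an orbitally exponentially stable periodic solution whose period and waveform are arbitrarily close to those just constructed. ∎

## 7. Conclusion

Within the excitable regime, strongly connected FitzHugh–Nagumo networks with positive delayed coupling can sustain stable synchronized spiking exactly when $a<2$. This holds for every timescale ratio, including the value $\varepsilon=0.01$ used by Panchuk et al. The vanishing of their firing time at $a=\sqrt3$ marks the end of the regular spiking cycle, but richer patterns survive beyond it.

The construction uses many neurons, strong self-feedback and tuned delays, and we have not estimated its size. Theorem 2(c) shows that short-period activity near $a=2$ is necessarily complicated, although we do not know whether that bound is optimal. It also remains open whether the two-neuron system itself can sustain activity for some $a>\sqrt3$.

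## Appendix A. Passage to discrete delays

Fix $\delta$, and let $Z$ be the periodic solution of Eqs. (9), with the time origin chosen so that $Z'(0)\ne0$. In the space $X=C^1([-1,0],\mathbb R^{2n+2})$ take the section $(\varphi(0)-Z(0))\cdot Z'(0)=0$. Let $\Phi$ be the local return map after a time close to an integer $r\ge4$.

By Lemma 8, the $r$th power of the monodromy operator is a projection onto $Z'$ plus an exponentially small remainder. This holds in the norm of $X$ as well, since one period maps continuous histories boundedly into $X$. The derivative of $\Phi$ removes the component along $Z'$. For a large fixed $r$, therefore, $\|D\Phi\|\le1/4$ on a small ball around the fixed point in the section.

On a Lipschitz history, the Riemann sums differ from the integrals by $O(1/M)$ times the Lipschitz norm. On $[-1,r+1]$, solutions starting in the ball are uniformly Lipschitz, and so are their variations in unit directions of $X$. Gronwall's inequality shows that discretization changes both by $O(1/M)$.

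The equations give the same estimate for their first time derivatives when $s>0$, and show that these derivatives are uniformly Lipschitz there. One more differentiation gives both statements for the second derivatives of the solutions when $s>1$. Hence the discretized return maps $\Phi_M$ converge to $\Phi$ in $C^1$ on the ball.

For large $M$, the map $\Phi_M$ is a contraction of the ball, and its fixed point tends to that of $\Phi$. The return of this point to the section after a time close to 1 lies in the ball and is also fixed by $\Phi_M$. By uniqueness the two points coincide, so the period is close to 1. Any continuous history near the orbit becomes close to it in $X$ after one unit of time, and then reaches the ball. The orbit is therefore exponentially stable.
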